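\documentclass[11pt,twoside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs,bm}
\usepackage{cite}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\R}{\mathbb R}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\B}{\mathscr B}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{An EDG Method of Arbitrary Order for Constrained Distributed Control with an Unfitted, Nondegenerate Interior Free Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounds on a distributed control create a free boundary, and piecewise polynomials on meshes that ignore it approximate the state with order at most $7/2$ in general, whatever their degree. We remove this barrier for the Poisson equation in two and three dimensions. For every $k\ge2$ we construct an embedded discontinuous Galerkin (EDG) method that converges with order $k+1$ for the state, the dual state and the control, and with order $k$ for the fluxes, on unfitted meshes. It solves the usual EDG optimality system $k$ times with explicit local corrections, and has no additional global unknowns. The control cost may be any convex function. The estimates, with the control measured in $L^1$, are uniform in the regularization parameter and include discontinuous controls with nonzero switching levels. We assume that the data are smooth, that the free boundary is nondegenerate and lies inside a convex polyhedral domain, that singularities at the boundary of the domain are absent or resolved, and that integrals are evaluated exactly.
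\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded convex polyhedral domain, let $f,y_d\in C^\infty(\overline\Omega)$, and let $j$ be a continuous convex function on a compact interval $[u_a,u_b]$. We study the problem of minimizing
\begin{equation}\label{cost}
J(u)=\frac12\norm{y-y_d}_{L^2(\Omega)}^2+\int_\Omega j(u)
\end{equation}
under the constraints
\begin{equation}\label{state}
-\Delta y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad u_a\le u\le u_b .
\end{equation}
The model case is
\begin{equation}\label{model}
j(t)=\frac\gamma2t^2+\beta|t|,\qquad \gamma,\beta\ge0,\qquad u_a<0<u_b .
\end{equation}
It contains the classical box constrained problem ($\beta=0$), sparse control ($\beta>0$, see \cite{Stadler}), and bang-off-bang control ($\gamma=0<\beta$).

Extend $j$ by $+\infty$ and put $G=(\partial j)^{-1}$. Then $G(s)=[g(s-),g(s+)]$ for a nondecreasing function $g:\R\to[u_a,u_b]$. For \eqref{model}, $g$ is piecewise affine, with kinks if $\gamma>0$ and jumps if $\gamma=0$. The problem has a unique solution, which is characterized by the optimality system
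\begin{subequations}\label{opt}
\begin{align}
-\Delta y&=f+u&&\text{in }\Omega,& y&=0\quad\text{on }\partial\Omega,\\
-\Delta z&=y_d-y&&\text{in }\Omega,& z&=0\quad\text{on }\partial\Omega,\\
u&\in G(z)&&\text{a.e.\ in }\Omega.
\end{align}
\end{subequations}
By the free boundary we mean the set where $z$ takes a value at which $g$ is not smooth.

Embedded discontinuous Galerkin (EDG) methods \cite{GCS,CGSS} are hybridizable discontinuous Galerkin methods with continuous numerical traces. Their global system is as small as that of the statically condensed continuous Galerkin method. Zhang, Zhang and Singler \cite{ZZS} applied the EDG method of degree $k$ to the problem without control bounds. For smooth solutions they proved order $k+1$ for $y$, $z$ and $u$, and order $k$ for the fluxes $\bm q=-\nabla y$ and $\bm p=-\nabla z$. Convection diffusion equations and Dirichlet boundary control were treated in \cite{ZZS2,CFSZ}.

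When the bounds are active, the solution is not smooth even for smooth data, and the known orders are low. For $\gamma>0$, piecewise constant controls give order one \cite{Falk}. Variational discretization \cite{Hinze} and postprocessing \cite{MR} give order two with linear elements. Variational discretization with quadratic elements is studied in \cite{SW}, and R\"osch and Wachsmuth \cite{RW} reach orders up to four on locally refined meshes. Exponential convergence is known for planar boundary control with finitely many switching points, using $hp$ refinement \cite{WW}. For $\gamma=0$, Deckelnick and Hinze \cite{DH} obtain essentially order two in $L^1$ under a nondegeneracy condition; see \cite{vDH} for estimates that are robust in $\gamma$ for a parabolic problem. Raising the degree alone soon stops helping. On uniform meshes, piecewise polynomials cannot approximate the state with order above $7/2$ if $\gamma>0$, or above $5/2$ if $\gamma=0$ (Proposition \ref{prop:barrier}).

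We show that all the rates of \cite{ZZS} can be recovered for every degree $k\ge2$, without adapting the mesh to the free boundary and without enlarging the global system. Suppose that the free boundary stays away from $\partial\Omega$, that $\nabla z\neq0$ on it, and that the mesh resolves the solution near $\partial\Omega$. For the method of Section \ref{sec:EDG} we prove in Section \ref{sec:analysis} that
\begin{align*}
\norm{y-y_h}_{L^2}+\norm{z-z_h}_{L^2}&=O(h^{k+1}),&
\norm{\bm q-\bm q_h}_{L^2}+\norm{\bm p-\bm p_h}_{L^2}&=O(h^{k}),
\end{align*}
and
\begin{align*}
\norm{u-u_h}_{L^1}+\sqrt\gamma\,\norm{u-u_h}_{L^2}&=O(h^{k+1}),& J(u_h)-J(u)&=O(h^{2k+2}).
\end{align*}
The constants do not depend on how rough $g$ is at the free boundary. In particular, for $\beta>0$ they can remain bounded as $\gamma\to0$. The case $\gamma=\beta=0$ is excluded, because $\partial\Omega$ then belongs to the free boundary. To our knowledge, no method of arbitrary order on unfitted meshes was known for this problem, even for fixed $\gamma>0$. Section \ref{sec:examples} contains the lower bound and a discussion of the assumptions.

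Correcting the right hand side of an unfitted scheme is a familiar device for linear problems with a prescribed interface \cite{Mayo,LL,MNR}. The closest result is the finite element method of arbitrary order of Guzm\'an, S\'anchez and Sarkis \cite{GSS}. Here the interface is unknown, it is a level set of a function of limited regularity, and several interfaces may merge inside one element as $\gamma\to0$. We handle these difficulties by writing
\[
u=g(-\infty)+\int_\R \mathbf 1_{\{z>s\}}\,d\mu(s),\qquad \mu=dg,
\]
near the free boundary. Each level set of $z$ there is a smooth surface, with bounds that do not see the roughness of $g$. The singularity caused by one indicator function is given by a formula in terms of that surface alone. Finally, an error $e$ in the position of the surfaces changes the corrections by only $O(he)$. Solving again with updated corrections therefore gains one power of $h$ each time.

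\section{EDG scheme for the constrained control problem}
\label{sec:EDG}

\subsection{Notation}

We write $(\cdot,\cdot)_D$ and $\norm{\cdot}_D$ for the inner product and norm of $L^2(D)$, and omit $D$ if $D=\Omega$. On element boundaries the inner product is $\langle\cdot,\cdot\rangle_{\partial K}$. Let $\Omega_r=\{x\in\Omega:\dist(x,\partial\Omega)>r\}$ and $t_+=\max\{t,0\}$, with the convention $t_+^0=\mathbf 1_{\{t>0\}}$. The Stieltjes measure $\mu=dg$ is nonnegative and has mass at most $u_b-u_a$.

Let $\Th$ be a conforming, shape regular partition of $\Omega$ into closed simplices $K$ with diameters $h_K$ and barycenters $x_K$. Let $h=\max h_K\le1$, and let $\varepsilon_h$ be the union of the faces. Fix $k\ge2$ and set
\begin{align*}
W_h&=\{w\in L^2(\Omega):w|_K\in\mathcal P^k(K)\text{ for all }K\in\Th\},\\
\widetilde M_h&=\{\widehat w\in C^0(\varepsilon_h):\widehat w|_F\in\mathcal P^k(F)\text{ for all faces }F,\ \widehat w=0\text{ on }\partial\Omega\}.
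\end{align*}
The EDG space is $X_h=W_h\times\widetilde M_h$. It is contained in the space $X$ of pairs $(w,\widehat w)$ such that $w$ is piecewise $H^2$ and $\widehat w\in L^2(\varepsilon_h)$ vanishes on $\partial\Omega$. We denote a pair by its first component, and put $[w]=w|_K-\widehat w$ on $\partial K$. A continuous function is paired with its own trace. The Lagrange interpolation operator of degree $k$ is $I_h$.

\subsection{The EDG formulation}

Define $\bm Lw\in[\mathcal P^k(K)]^d$ by $(\bm Lw,\bm r)_K=\langle[w],\bm r\cdot\bm n\rangle_{\partial K}$ for all $\bm r\in[\mathcal P^k(K)]^d$. Let $\B=\sum_K\B_K$, where
\begin{equation}\label{defB}
\begin{split}
\B_K(w,v)={}&(\nabla w,\nabla v)_K-\langle\partial_nw,[v]\rangle_{\partial K}-\langle[w],\partial_nv\rangle_{\partial K}\\
&+(\bm Lw,\bm Lv)_K+h_K^{-1}\langle[w],[v]\rangle_{\partial K}.
\end{split}
\end{equation}
On $X_h$ this is the equal degree EDG method used in \cite{ZZS}, with stabilization $h_K^{-1}$ and traces that are continuous up to $\partial\Omega$, after the flux $-\nabla w+\bm Lw$ has been eliminated.

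The method proceeds in stages $n=0,1,\dots,k-1$. At stage $n$, corrections $c_y^n,c_z^n\in X$ are given, with $c_y^0=c_z^0=0$. We seek $y_h^n\in c_y^n+X_h$, $z_h^n\in c_z^n+X_h$ and $u_h^n\in L^\infty(\Omega)$ such that
\begin{subequations}\label{EDG}
\begin{align}
\B(y_h^n,v)&=(f+u_h^n,v)&&\text{for all }v\in X_h,\label{EDGa}\\
\B(z_h^n,v)&=(y_d-y_h^n,v)&&\text{for all }v\in X_h,\label{EDGb}\\
u_h^n&\in G(z_h^n)&&\text{a.e.\ in }\Omega.\label{EDGc}
\end{align}
\end{subequations}
The fluxes are $\bm q_h^n=-\nabla y_h^n+\bm Ly_h^n$ and $\bm p_h^n=-\nabla z_h^n+\bm Lz_h^n$. Stage $0$ is the EDG method with the variational discretization of \cite{Hinze}. The later stages only translate the trial spaces, so \eqref{EDGa} and \eqref{EDGb} have the same unknowns and the same stiffness matrix at every stage. We assume that all integrals are evaluated exactly and that \eqref{EDG} is solved exactly.

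\subsection{The local corrections}
\label{sec:corr}

Write $x=(x',x_d)$. Given a smooth function $\xi(x')$, let $Ta=2\nabla\xi\cdot\nabla a+a\Delta\xi$. Define functions of $x'$ by $a_0=a_1=b_0=b_1=0$ and, for $\ell\ge0$,
\begin{equation}\label{rec}
\begin{split}
(1+|\nabla\xi|^2)\,a_{\ell+2}&=Ta_{\ell+1}-\Delta a_\ell-\delta_{\ell0},\\
(1+|\nabla\xi|^2)\,b_{\ell+2}&=Tb_{\ell+1}-\Delta b_\ell+a_\ell .
\end{split}
\end{equation}
For example, $a_2=-(1+|\nabla\xi|^2)^{-1}$, $b_2=b_3=0$ and $b_4=-(1+|\nabla\xi|^2)^{-2}$. Put
\begin{equation}\label{YZ}
\varphi_\ell=\frac{(x_d-\xi(x'))_+^\ell}{\ell!},\qquad
Y[\xi]=\sum_{\ell=2}^ka_\ell\varphi_\ell,\qquad Z[\xi]=\sum_{\ell=2}^kb_\ell\varphi_\ell .
\end{equation}
These expansions are of progressing wave type \cite{Ludwig}. They describe the singularities of the state and the dual state for the control $\mathbf 1_{\{x_d>\xi(x')\}}$.

Fix a compact set $\Sigma\subset\R$ outside of which $g$ is smooth, and a number $\eta>0$. Also fix points $\bar x_i'$ in the unit ball of $\R^{d-1}$ that are unisolvent for $\mathcal P^k(\R^{d-1})$. After stage $0$, we \emph{mark} the elements $K$ with
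\begin{equation}\label{mark}
x_K\in\Omega_{2\eta},\qquad\dist(z_h^0(x_K),\Sigma)\le2\eta,\qquad\lambda_K:=|\nabla z_h^0(x_K)|\neq0 .
\end{equation}
For a marked element we use Cartesian coordinates with origin $x_K$ and with the $x_d$-axis in the direction of $\nabla z_h^0(x_K)$. We set
\[
\Lambda_K=\{s\in\R:|s-z_h^0(x_K)|\le2h\lambda_K\}.
\]
At stage $n\ge1$, we locate the level set $\{z_h^{n-1}=s\}$, $s\in\Lambda_K$, by its heights
\begin{equation}\label{height}
t_i(s)=-4h+\big|\{t\in[-4h,4h]:z_h^{n-1}(h\bar x_i',t)\le s\}\big| .
\end{equation}
On a face, any of the one-sided values of $z_h^{n-1}$ may be used. If $z_h^{n-1}$ increases through $s$ once along the segment, then $t_i(s)$ is the crossing point. Let $\xi_s^n\in\mathcal P^k(\R^{d-1})$ be the polynomial with $\xi_s^n(h\bar x_i')=t_i(s)$. On $K$ we define
\begin{equation}\label{corr}
c_y^n=(I-I_h)\int_{\Lambda_K}Y[\xi_s^n]\,d\mu(s),\qquad
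c_z^n=(I-I_h)\int_{\Lambda_K}Z[\xi_s^n]\,d\mu(s).
\end{equation}
The corrections vanish on unmarked elements. Their trace components are the averages of the two one-sided values on interior faces, and zero on $\partial\Omega$.

If $g$ is a step function, the integrals in \eqref{corr} are finite sums. If $g$ is piecewise affine, as for \eqref{model}, finitely many heights still suffice. On each maximal open subinterval of $\Lambda_K$ where $g$ is affine and not constant, we may replace $t_i$ by its interpolating polynomial of degree $2k$ at the Chebyshev points. We call this the \emph{interpolated variant}. For \eqref{model}, the number of heights it needs per element is bounded independently of $h$ and $\gamma$.

\section{Error analysis}
\label{sec:analysis}

Let $\Th^i$ be the set of elements that meet $\Omega_\eta$, and let $\Th^b=\Th\setminus\Th^i$. We use the norms
\[
\tn{w}_K^2=\norm{\nabla w}_K^2+h_K\norm{\nabla w}_{\partial K}^2+h_K^{-1}\norm{[w]}_{\partial K}^2,\qquad\tn{w}^2=\sum_K\tn{w}_K^2,
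\]
and
\[
\norm{w}_*=\norm{w}+\sup_{\Omega_{2\eta}}|w|,
\]
where the supremum includes one-sided values on faces. We assume that the following conditions hold with some $M\ge1$.
\begin{itemize}
\item[(A1)] On $\R\setminus\Sigma$ the function $g$ is of class $C^k$, with derivatives of order $1,\dots,k$ bounded by $M$. The set
\[
\N=\{x\in\overline\Omega:\dist(z(x),\Sigma)\le3\eta\}
\]
is contained in $\Omega_{3\eta}$, and $|\nabla z|\ge\eta$ on $\N$.
\item[(A2)] We have $h_K\ge h/M$ for $K\in\Th^i$. For $w=y$ and $w=z$,
\[
\sum_{K\in\Th^b}\big(\norm{w-I_hw}_K^2+h^2\tn{w-I_hw}_K^2\big)\le M^2h^{2k+2}.
\]
\end{itemize}
Condition (A2) does not involve the free boundary. It holds on quasi-uniform meshes if $y,z\in H^{k+1}(\Omega\setminus\overline\Omega_\eta)$, and it allows grading toward corners.

The constants hidden in $\lesssim$, and the threshold implied by ``$h$ small'', depend only on $\Omega$, $k$, $f$, $y_d$, $u_a$, $u_b$, $\eta$, $M$, the points $\bar x_i'$ and the shape regularity. They do not depend on $j$ in any other way. Our main result is the following.

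\begin{theorem}\label{main}
Let $k\ge2$, assume (A1) and (A2), and let $h$ be small. For $n\ge k-1$, every solution of \eqref{EDG} satisfies
\begin{align*}
\norm{\bm q-\bm q_h^n}+\norm{\bm p-\bm p_h^n}&\lesssim h^k,\\
\norm{y-y_h^n}+\norm{z-z_h^n}_*+\norm{u-u_h^n}_{L^1(\Omega)}&\lesssim h^{k+1},\\
0\le J(u_h^n)-J(u)&\lesssim h^{2k+2}.
\end{align*}
If $j(t)-\gamma t^2/2$ is convex for some $\gamma>0$, then also
\[
\sqrt\gamma\,\norm{u-u_h^n}\lesssim h^{k+1}.
\]
If $g$ is piecewise affine, the same estimates hold for the interpolated variant.
\end{theorem}

\subsection{Preliminary material}

Let $S\phi\in H_0^1(\Omega)$ solve $-\Delta S\phi=\phi$. Since $\Omega$ is convex and $d\le3$,
\begin{equation}\label{H2}
\norm{S\phi}_{L^\infty(\Omega)}\lesssim\norm{S\phi}_{H^2(\Omega)}\lesssim\norm\phi .
\end{equation}
Because $u$ is bounded, interior elliptic estimates bound $z$ in $W^{4,p}(\Omega_{\eta/4})$ for every $p<\infty$, and hence in $C^3(\Omega_{\eta/4})$. Moreover,
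\begin{equation}\label{biharm}
\Delta^2z=F-u,\qquad F=-\Delta y_d-f .
\end{equation}
Since $k\ge2$, we have the interpolation bounds
\begin{equation}\label{interp}
\norm{w-I_hw}_K+h_K\tn{w-I_hw}_K\lesssim h_K^{m}|w|_{H^{m}(K)},\qquad m=2,3 .
\end{equation}

\begin{lemma}\label{lem:B}
The form $\B$ is symmetric, and
\begin{align}
|\B_K(w,v)|&\lesssim\tn w_K\tn v_K&&\text{for all pairs }w,v,\label{bdd}\\
\B_K(v,v)&\gtrsim\tn v_K^2&&\text{for }v\in X_h,\label{coer}\\
\B(S\phi,v)&=(\phi,v)&&\text{for }\phi\in L^2(\Omega),\ v\in X.\label{cons}
\end{align}
\end{lemma}

\begin{proof}
The inverse trace inequality gives $\norm{\bm Lw}_K\lesssim h_K^{-1/2}\norm{[w]}_{\partial K}$, and \eqref{bdd} follows. For $v\in X_h$ we have $\B_K(v,v)=\norm{\nabla v-\bm Lv}_K^2+h_K^{-1}\norm{[v]}_{\partial K}^2$, which gives \eqref{coer}. For \eqref{cons}, integrate by parts on each element. The terms with $\widehat v$ cancel on interior faces and vanish on $\partial\Omega$.
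\end{proof}

Thus $\B$ is an inner product on $X_h$. Define $R_h:X\to X_h$ by $\B(w-R_hw,v)=0$ for all $v\in X_h$, and let $S_h=R_hS$. Then $\B(S_h\phi,v)=(\phi,v)$ on $X_h$, so $S_h$ is self-adjoint in $L^2(\Omega)$. For $e=w-R_hw$, \eqref{cons} gives $\norm e^2=\B(e,Se-I_hSe)$. Therefore
\begin{equation}\label{ritz0}
\norm{w-R_hw}+h\tn{w-R_hw}\lesssim h\tn w .
\end{equation}
With $w=S\phi-I_hS\phi$ this yields $\norm{S_h\phi-I_hS\phi}\lesssim h^2\norm\phi$. An inverse inequality on $\Th^i$, together with \eqref{H2} and \eqref{coer}, then gives
\begin{equation}\label{Sh}
\norm{S_h\phi}_*+\tn{S_h\phi}\lesssim\norm\phi .
\end{equation}

\begin{proposition}
For any corrections $c_y^n,c_z^n\in X$, the system \eqref{EDG} has a solution.
\end{proposition}

\begin{proof}
We omit $n$. Given $u_h$, let $y_h$ and $z_h$ solve \eqref{EDGa} and \eqref{EDGb}, and consider the convex quadratic functional
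\[
Q(u_h)=\tfrac12\norm{y_h-y_d}^2+\B(c_z,y_h)-(c_z,u_h).
\]
Its derivative in the direction $\phi$ is $-\B(z_h-c_z,S_h\phi)-(c_z,\phi)=-(z_h,\phi)$. The functional $Q(u_h)+\int_\Omega j(u_h)$ attains its minimum on the weakly compact set $\{u_a\le u_h\le u_b\}$. At a minimizer, $z_h\in\partial j(u_h)$ almost everywhere, which is \eqref{EDGc}.
\end{proof}

\subsection{Proof of the main result}

The proof has seven steps. Steps 1 and 2 describe the exact solution. Steps 3 and 4 bound the error of one stage in terms of the quality of its corrections. Steps 5 to 7 show that this quality improves from stage to stage.

For $w\in X$ of class $C^1$ on each $K\in\Th^i$, let
\[
E(w)=\max_{K\in\Th^i}\Big(\max_K\big(|w|+h|\nabla w|\big)+\norm{[w]}_{L^\infty(\partial K)}\Big)
+\Big(\sum_{K\in\Th^b}\norm w_K^2+h^2\tn w_K^2\Big)^{1/2}.
\]
We measure the quality of the corrections by
\begin{equation}\label{rho}
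E_n=E(\rho_y^n)+E(\rho_z^n),\qquad\rho_y^n=y-I_hy-c_y^n,\qquad\rho_z^n=z-I_hz-c_z^n .
\end{equation}

\subsubsection{Step 1: Smoothness of the level sets of $z$.}

We use the partial hodograph transform, as in \cite{KNS}. The fact that it removes a rough nonlinearity from the tangentially differentiated equation is also used for streamlines of water waves in \cite{CE}.

\begin{lemma}\label{lem:level}
Take Cartesian coordinates with origin in $\N$ such that $\partial_dz(0)\ge\eta/2$. There are $r_0\ge r_1\gtrsim1$ and a function $\xi(x',s)$, defined for $|x'|\le r_0$ and $s\in\Lambda=[z(0)-r_0,z(0)+r_0]$, with the following properties.
\begin{itemize}
\item[(i)] For $|x|\le r_1$ we have $z(x)\in\Lambda$ and $\partial_dz(x)\ge\eta/4$. For such $x$ and all $s\in\Lambda$, the numbers $z(x)-s$ and $x_d-\xi(x',s)$ have the same sign.
\item[(ii)] If $\partial^\alpha$ contains at most three derivatives in $s$, then $|\partial^\alpha\xi|\lesssim1$.
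\item[(iii)] If $g$ is affine with slope $\kappa$ on an open subinterval of $\Lambda$, then $\xi$ is smooth for $s$ in that interval, and there $|\partial^\alpha\xi|\lesssim(1+\kappa)^{(|\alpha|-1)/4}$ for $|\alpha|\ge1$.
\end{itemize}
The constants in (ii) and (iii) may also depend on $\alpha$.
\end{lemma}

\begin{proof}
By the $C^3$ bound, $\partial_dz\ge\eta/4$ on a cylinder of fixed size around the origin. There $\Phi(x)=(x',z(x))$ is a diffeomorphism, and its image contains $\{|x'|<2r_0,\ |s-z(0)|<2r_0\}$ for some $r_0\gtrsim1$. Write the inverse as $(x',\xi(x',s))$. Then (i) holds for a suitable $r_1$, and $\xi$ is bounded in $W^{4,p}$ for every $p<\infty$. The level sets of $z$ in the cylinder are null sets and $g$ has countably many jumps, so $u=g(z)$ almost everywhere there.

Differentiate the identity $x_d=\xi(x',z(x))$. By induction, every derivative of $z$ of order $m\in\{1,\dots,4\}$ is a sum of terms
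\begin{equation}\label{terms}
A(\nabla\xi)\prod_i\partial^{\alpha_i}\xi,\qquad|\alpha_i|\ge2,\qquad\sum_i(|\alpha_i|-1)=m-1,
\end{equation}
where $\nabla$ is the gradient in $(x',s)$ and $A$ is smooth for $\partial_s\xi>0$. Thus \eqref{biharm} becomes
\begin{equation}\label{hodo}
\sum_{|\alpha|=4}A_\alpha(\nabla\xi)\partial^\alpha\xi+H(\nabla\xi,\nabla^2\xi,\nabla^3\xi)-F(x',\xi)=-g(s).
\end{equation}
The principal symbol at $\vartheta\in\R^d$ is $-(\partial_s\xi)^{-1}|D\Phi^T\vartheta|^4$. Hence the principal part is uniformly elliptic, with Lipschitz coefficients.

We claim that every tangential derivative $\partial_{x'}^\tau\xi$ is locally bounded in $W^{4,p}$ for all $p<\infty$. Suppose this is known for $|\tau|\le m$, and apply $\partial_{x'}^\tau$ with $|\tau|=m$ to \eqref{hodo}. We obtain
\[
\sum_{|\alpha|=4}A_\alpha(\nabla\xi)\,\partial^\alpha\partial_{x'}^\tau\xi=H_\tau-\delta_{m0}\,g(s).
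\]
Here $H_\tau$ is a polynomial, with coefficients smooth in $(x',\xi,\nabla\xi)$, in the functions $\partial^\alpha\partial_{x'}^{\tau'}\xi$ with $|\alpha|\le4$ and $|\tau'|<m$, or with $|\alpha|\le3$ and $|\tau'|\le m$. By the induction hypothesis, $\nabla_{x'}H_\tau$ is locally bounded in every $L^p$. Now take a difference quotient in a tangential direction. The term $g(s)$ disappears, so the difference quotient of $\partial_{x'}^\tau\xi$ solves a uniformly elliptic equation of order four with a right hand side locally bounded in every $L^p$. The interior $L^p$ estimate \cite{ADN} bounds it in $W^{4,p}$, uniformly in the increment. This proves the claim, and (ii) follows from the embedding $W^{4,p}\subset C^3$ for $p>d$.

We prove (iii) by induction on the number of derivatives in $s$. Up to three derivatives, it follows from (ii). Call $\sum_i(|\alpha_i|-1)$ the weight of the product in \eqref{terms}. Solving \eqref{hodo} for $\partial_s^4\xi$ expresses it as a sum of terms of weight $3$, in which no factor has more than three derivatives in $s$, and of one term $A(\nabla\xi)(F(x',\xi)-g(s))$. Apply any derivative $\partial^\nu$ to this identity. Each factor on the right has fewer derivatives in $s$ than $\partial^\nu\partial_s^4\xi$, and each differentiation raises the weight by at most one. Terms in which $g$ is not differentiated have weight at most $|\nu|+3$. The other terms contain the factor $\kappa$ and have weight at most $|\nu|-1$. All terms are therefore $\lesssim(1+\kappa)^{(|\nu|+3)/4}$.
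\end{proof}

\subsubsection{Step 2: The singular parts of $y$ and $z$.}

\begin{lemma}\label{lem:struct}
(i) The functions $y$ and $z$ are bounded in $W^{k+1,\infty}$ on $\{x\in\Omega_{\eta/2}:\dist(z(x),\Sigma)>\eta\}$.

(ii) In the setting of Lemma \ref{lem:level}, put $\xi_s=\xi(\cdot,s)$. Then
\[
y-\int_\Lambda Y[\xi_s]\,d\mu(s)\qquad\text{and}\qquad z-\int_\Lambda Z[\xi_s]\,d\mu(s)
\]
are bounded in $W^{k+1,\infty}(\{|x|<r_1/4\})$.
\end{lemma}

\begin{proof}
Each point of the set in (i) is the center of a ball of fixed radius on which $z$ avoids $\Sigma$. There $u=g(z)$ with $g\in C^k$, and repeated interior estimates for \eqref{opt} bound $y$ and $z$ in $W^{k+2,p}$ for every $p<\infty$. This proves (i).

For (ii), fix $s\in\Lambda$ and use the notation \eqref{rec}--\eqref{YZ} for $\xi_s$. If $a=a(x')$ and $\ell\ge2$, then
\[
\Delta(a\varphi_\ell)=(1+|\nabla\xi_s|^2)\,a\,\varphi_{\ell-2}-(Ta)\varphi_{\ell-1}+(\Delta a)\varphi_\ell
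\]
in the sense of distributions. Let $Y_s=Y[\xi_s]+a_{k+1}\varphi_{k+1}$ and $Z_s=Z[\xi_s]+b_{k+1}\varphi_{k+1}$. By \eqref{rec}, the coefficients of $\varphi_0,\dots,\varphi_{k-1}$ cancel in
\[
\Delta Y_s+\varphi_0\qquad\text{and}\qquad\Delta Z_s-Y_s .
\]
What remains are multiples of $\varphi_k$ and $\varphi_{k+1}$. By Lemma \ref{lem:level}(ii), they are bounded in $W^{k,\infty}$, uniformly in $s$.

On $\{|x|<r_1\}$ we have $\varphi_0=\mathbf 1_{\{z>s\}}$, and $u-\int_\Lambda\mathbf 1_{\{z>s\}}\,d\mu(s)$ is almost everywhere equal to a constant in $[u_a,u_b]$. Since $\mu$ has mass at most $u_b-u_a$, the Laplacian of $y-\int_\Lambda Y_s\,d\mu$ is bounded in $W^{k,\infty}$. Interior estimates bound this function in $W^{k+1,\infty}$ for $|x|<r_1/2$. As $\Delta z=y-y_d$, the same argument then applies to $z-\int_\Lambda Z_s\,d\mu$. Finally, the terms $a_{k+1}\varphi_{k+1}$ and $b_{k+1}\varphi_{k+1}$ are themselves bounded in $W^{k+1,\infty}$ and can be dropped.
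\end{proof}

\subsubsection{Step 3: An interior maximum norm estimate for $R_h$.}

We adapt the weighted norm technique of \cite{Nitsche,RS} to the EDG method. The assumption $k\ge2$ avoids logarithmic factors.

\begin{lemma}\label{lem:ritz}
We have $\norm{w-R_hw}_*+h\tn{w-R_hw}\lesssim E(w)$.
\end{lemma}

\begin{proof}
Let $v=R_hw$ and $e=w-v$. Since $h\tn w\lesssim E(w)$, by \eqref{ritz0} it remains to bound $v$ at a point $x_0\in\Omega_{2\eta}$. For a parameter $\theta\ge1$, put
\[
\sigma=(|x-x_0|^2+\theta^2h^2)^{1/2},\qquad\omega=\sigma^{-(d+1)/2},\qquad\omega_K=\omega(x_K),\qquad\tn\cdot_\omega^2=\sum_K\omega_K^2\tn\cdot_K^2 .
\]
Until $\theta$ is fixed, all constants are independent of it. The function $\sigma$ is $1$-Lipschitz and $\sigma\ge\theta h$. So on each element it varies by at most a factor of two, and
\begin{equation}\label{osc}
|\omega^2-\omega_K^2|\lesssim\frac{h_K}{\theta h}\,\omega_K^2\qquad\text{on }K .
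\end{equation}
Also, $\norm\omega\lesssim h^{-1/2}$, and $\omega\lesssim1$ outside the ball $B_0$ with center $x_0$ and radius $\eta/2$. The elements of $\Th^b$ lie outside $B_0$. With $D=h^{-1/2}E(w)$, it follows that
\begin{equation}\label{D}
\norm{\omega w}+h\tn w_\omega+h^{1/2}\tn e\lesssim D .
\end{equation}

We begin with a duality argument. Let $\Theta=\omega^2e$ and $\Psi=S\Theta$, so that
\begin{equation}\label{dual}
\norm{\omega e}^2=\B(e,\Psi-I_h\Psi).
\end{equation}
Let $U$ be the Newtonian potential with $-\Delta U=\Theta\mathbf 1_{B_0}$ in $\R^d$. Let $\chi\in C_c^\infty(\Omega)$ be a cutoff function equal to one for $|x-x_0|\le\eta$. At points of $\Omega$ with $|x-x_0|\ge\eta$, the function $U$ and its derivatives are $\lesssim\norm\Theta_{L^1}$. Applying \eqref{H2} to $\Psi-\chi U$ gives
\begin{equation}\label{far}
\norm{\Psi-U}_{H^2(\Omega)}\lesssim\norm\Theta_{L^1}+\norm\Theta_{\Omega\setminus B_0}\lesssim h^{-1/2}\norm{\omega e}.
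\end{equation}
For $i\ge0$ let $d_i=2^i\theta h$, and let $\mathcal A_i$ be the union of the elements with $d_i\le\sigma(x_K)<2d_i$. Let $U_i$ be the Newtonian potential of $\Theta_i=\Theta\mathbf 1_{B_0\cap\mathcal A_i}$. Since $\norm{\nabla^2U_i}_{\R^d}=\norm{\Theta_i}$, \eqref{interp} with $m=2$ gives
\[
\tn{U_i-I_hU_i}\lesssim h\norm{\Theta_i}.
\]
If $l\ge i+4$, then $\dist(\mathcal A_l,\mathcal A_i)\ge d_l/4$, and so $|\nabla^3U_i|\lesssim d_l^{-d-1}d_i^{d/2}\norm{\Theta_i}$ on $\mathcal A_l$. From \eqref{interp} with $m=3$ and $h\le d_i$ we get
\[
\tn{U_i-I_hU_i}_{\mathcal A_l}\lesssim h\,(d_i/d_l)^{d/2+1}\norm{\Theta_i},
\]
where the subscript restricts the sum to the elements of $\mathcal A_l$. Together, these two bounds show that for all $i$ and $l$,
\[
d_l^{(d+1)/2}\tn{U_i-I_hU_i}_{\mathcal A_l}\lesssim2^{-|l-i|/2}\,h\,d_i^{(d+1)/2}\norm{\Theta_i}.
\]
Young's inequality for sequences yields $\tn{U-I_hU}_{1/\omega}\lesssim h\norm{\omega e}$. We insert $\Psi=U+(\Psi-U)$ in \eqref{dual} and use \eqref{bdd}, \eqref{interp} and \eqref{far}. The result is $\norm{\omega e}\lesssim h\tn e_\omega+h^{1/2}\tn e$, and by \eqref{D},
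\begin{equation}\label{wL2}
\norm{\omega v}\lesssim D+h\tn v_\omega .
\end{equation}

Next we use an energy argument. Let $\widetilde v\in X_h$ be obtained by multiplying the nodal values of $v$ and $\widehat v$ by the values of $\omega^2$ at the nodes. By \eqref{osc} and scaling,
\[
\tn{\widetilde v-\omega_K^2v}_K\lesssim\frac{\omega_K^2}{\theta h}\big(\norm v_K+h\tn v_K\big).
\]
Since $\B(e,\widetilde v)=0$,
\[
\sum_K\omega_K^2\B_K(v,v)=\sum_K\omega_K^2\B_K(w,v)+\sum_K\B_K(e,\widetilde v-\omega_K^2v).
\]
For $P=h\tn v_\omega$, Lemma \ref{lem:B}, \eqref{D} and \eqref{wL2} therefore give $P^2\lesssim DP+\theta^{-1}(D+P)^2$. We fix $\theta$ large enough to conclude that $P\lesssim D$, and hence $\norm{\omega v}\lesssim D$. On any element $K$ containing $x_0$,
\[
\norm v_{L^\infty(K)}\lesssim h^{-d/2}\norm v_K\lesssim h^{1/2}\norm{\omega v}\lesssim E(w).\qedhere
\]
\end{proof}

\subsubsection{Step 4: Estimates for one stage.}

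The next lemma takes the place of a Lipschitz bound for $g$. It uses the measure condition of \cite{DH} at all levels simultaneously. For a function $t$ on $\Omega$, let
\[
\mu_t(x)=\mu\big(\big[z(x)-|t(x)|,\,z(x)+|t(x)|\big]\big).
\]

\begin{lemma}\label{lem:mu}
We have $(\mu_t,|\phi|)\lesssim\norm t_*\norm\phi_*$.
\end{lemma}

\begin{proof}
Outside $\N$ we have $\mu_t\le2M|t|$ where $|t|\le\eta$, and $\mu_t\le(u_b-u_a)|t|/\eta$ elsewhere. So the integral over $\Omega\setminus\N$ is $\lesssim\norm t\norm\phi$. By Lemma \ref{lem:level}(i), $\N$ is covered by a bounded number of balls, on each of which some directional derivative of $z$ is at least $\eta/4$. Hence $|\{x\in\N:|z(x)-s|\le\tau\}|\lesssim\tau$ for all $s\in\R$ and $\tau\ge0$. With $\tau=\sup_\N|t|$, Fubini's theorem gives $\int_\N\mu_t\lesssim\tau\mu(\R)$. Since $\N\subset\Omega_{2\eta}$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:stage}
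Every solution of \eqref{EDG} satisfies
\begin{align}
\norm{y-y_h^n}+\norm{z-z_h^n}_*+\norm{u-u_h^n}_{L^1(\Omega)}&\lesssim E_n,\label{st1}\\
0\le(z-z_h^n,u-u_h^n)&\lesssim E_n^2,\label{st2}\\
\norm{\bm q-\bm q_h^n}+\norm{\bm p-\bm p_h^n}&\lesssim h^{-1}E_n.\label{st3}
\end{align}
\end{lemma}

\begin{proof}
We omit the superscript $n$. As in \cite{Hinze,ZZS}, we separate the error made with the exact control from the error caused by the control. Let
\[
r_y=\rho_y-R_h\rho_y,\qquad r_z=\rho_z-R_h\rho_z,\qquad r=r_z-S_hr_y,\qquad\zeta=S_h(u-u_h).
\]
Lemma \ref{lem:ritz} and \eqref{Sh} give $\norm r_*\lesssim E_n$. The functions $y-y_h-\rho_y$ and $z-z_h-\rho_z$ belong to $X_h$, so \eqref{cons} and \eqref{EDG} imply
\begin{equation}\label{erreq}
y-y_h=r_y+\zeta,\qquad z-z_h=r_z-S_h(y-y_h)=r-S_h\zeta .
\end{equation}
We multiply the last identity by $u-u_h$ and use that $S_h$ is self-adjoint:
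\[
\norm\zeta^2=\big(r-(z-z_h),\,u-u_h\big).
\]
Since $u\in G(z)$ and $u_h\in G(z_h)$, we have almost everywhere
\begin{equation}\label{mono}
(z-z_h)(u-u_h)\ge0,\qquad|u-u_h|\le\mu_{z-z_h}.
\end{equation}
The integrand in the formula for $\norm\zeta^2$ is thus at most $(|r|-|z-z_h|)\,|u-u_h|$. This is nonpositive where $|z-z_h|\ge|r|$, and at most $|r|\mu_r$ elsewhere. By Lemma \ref{lem:mu},
\[
\norm\zeta^2\le(\mu_r,|r|)\lesssim E_n^2 .
\]
Now \eqref{erreq}, Lemma \ref{lem:ritz} and \eqref{Sh} bound the first two terms in \eqref{st1}. By \eqref{mono} and Lemma \ref{lem:mu},
\[
(|u-u_h|,|\phi|)\lesssim E_n\norm\phi_* .
\]
The choices $\phi=1$ and $\phi=z-z_h$ complete the proofs of \eqref{st1} and \eqref{st2}. The choice $\phi=\zeta$ and an inverse inequality give
\[
\tn\zeta^2\lesssim\B(\zeta,\zeta)=(u-u_h,\zeta)\lesssim h^{-d/2}E_n^2\le h^{-2}E_n^2 .
\]
Hence $\tn{y-y_h}+\tn{z-z_h}\lesssim h^{-1}E_n$ by \eqref{erreq}, and \eqref{st3} follows.
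\end{proof}

\subsubsection{Step 5: Stage $0$ and the marked elements.}

\begin{lemma}\label{lem:zero}
For $h$ small we have $E_0\lesssim h^2$, and the following statements hold.
\begin{itemize}
\item[(i)] If $K\in\Th^i$ is not marked, then $y$ and $z$ are bounded in $W^{k+1,\infty}(K)$.
\item[(ii)] If $K$ is marked, then $x_K\in\N$ and Lemma \ref{lem:level} applies in the coordinates of $K$. Moreover, $z(K)\subset\Lambda_K\subset\Lambda$, and $|\xi(x',s)|\le3h$ for $|x'|\le h$ and $s\in\Lambda_K$.
\end{itemize}
\end{lemma}

\begin{proof}
Each $K\in\Th^i$ is covered by Lemma \ref{lem:struct}(ii) if $x_K\in\N$, and by Lemma \ref{lem:struct}(i) otherwise. The functions $Y[\xi_s]$ and $Z[\xi_s]$ are bounded in $W^{2,\infty}$, so $y$ and $z$ are bounded in $W^{2,\infty}(K)$. With (A2) this gives $E_0\lesssim h^2$. By \eqref{st1}, $\norm{z-z_h^0}_*\lesssim h^2$.

Suppose that $K$ satisfies the first two conditions in \eqref{mark}. Then $x_K\in\N$ and $K\subset\Omega_{2\eta}$. An inverse inequality for $I_hz-z_h^0$ gives $|\nabla(z-z_h^0)|\lesssim h$ on $K$. Hence $\lambda_K\ge\eta/2$, so $K$ is marked, and $\partial_dz(0)\ge\eta/2$ in its coordinates. On the cylinder $\{|x'|\le h,\ |x_d|\le4h\}$, which contains $K$,
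\[
z(x)=z_h^0(x_K)+\lambda_Kx_d+O(h^2).
\]
This proves (ii).

An unmarked element $K\in\Th^i$ therefore violates one of the first two conditions in \eqref{mark}. Either $x_K\notin\Omega_{2\eta}$, and then $x_K\notin\N$, or $\dist(z(x_K),\Sigma)\ge2\eta-O(h^2)$. In both cases $\dist(z,\Sigma)>\eta$ on $K$, and Lemma \ref{lem:struct}(i) applies.
\end{proof}

\subsubsection{Step 6: Accuracy of the corrections.}

\begin{lemma}\label{lem:gain}
Let $h$ be small and $n\ge1$. If $e:=\norm{z-z_h^{n-1}}_*\le h$, then
\[
E_n\lesssim h^{k+1}+he .
\]
This also holds for the interpolated variant.
\end{lemma}

\begin{proof}
Let $K$ be marked and $s\in\Lambda_K$. On the segments in \eqref{height} we have $\partial_dz\ge\eta/4$ and $|z-z_h^{n-1}|\le e$. The set in \eqref{height} therefore differs from $[-4h,\xi(h\bar x_i',s)]$ only within distance $4e/\eta$ of the right endpoint. In particular,
\begin{equation}\label{terr}
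|t_i(s)-\xi(h\bar x_i',s)|\lesssim e+h^{k+1}.
\end{equation}
For the interpolated variant, consider a subinterval of $\Lambda_K$ of length $\delta$ on which $g$ has slope $\kappa$. Then $\delta\lesssim h$ and $\kappa\delta\le u_b-u_a$. By Lemma \ref{lem:level}(iii), the error of interpolating $\xi(h\bar x_i',\cdot)$ with degree $2k$ is
\[
\lesssim\delta^{2k+1}(1+\kappa)^{k/2}\lesssim\delta^{3k/2+1}\lesssim h^{k+1}.
\]
Since interpolation is bounded in the maximum norm, \eqref{terr} holds for this variant too.

We now rescale by $\bar x=x/h$, $\bar\xi_s(\bar x')=\xi_s(x')/h$ and $\bar\xi_s^n(\bar x')=\xi_s^n(x')/h$. By Lemmas \ref{lem:level}(ii) and \ref{lem:zero}(ii), $\bar\xi_s$ is bounded in $C^{k+1}$ on the unit ball. In that norm it differs from its Taylor polynomial of degree $k$ by $O(h^k)$. Thus \eqref{terr} gives
\[
\norm{\bar\xi_s^n-\bar\xi_s}_{C^{k+1}}\lesssim e/h+h^k\lesssim1 .
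\]
By \eqref{rec}, $a_\ell$ and $b_\ell$ are smooth functions of the derivatives of $\xi$ of order at most $\ell-1$. Also, $t\mapsto t_+^\ell$ has a locally Lipschitz derivative for $\ell\ge2$. On unit balls, the maps $\xi\mapsto Y[\xi]$ and $\xi\mapsto Z[\xi]$ are therefore Lipschitz from bounded subsets of $C^{k+1}$ into $C^1$. The recursion \eqref{rec} also shows that
\[
Y[\xi](x)=h^2\,Y[\bar\xi](\bar x),\qquad Z[\xi](x)=h^4\,Z[\bar\xi](\bar x).
\]
Writing $|w|_K=\max_K(|w|+h|\nabla w|)$, we conclude that
\begin{equation}\label{lip}
\big|Y[\xi_s^n]-Y[\xi_s]\big|_K+\big|Z[\xi_s^n]-Z[\xi_s]\big|_K\lesssim he+h^{k+2}.
\end{equation}

On $K$ we have
\[
\rho_y^n=(I-I_h)\Big(y-\int_{\Lambda_K}Y[\xi_s]\,d\mu\Big)+(I-I_h)\int_{\Lambda_K}\big(Y[\xi_s]-Y[\xi_s^n]\big)\,d\mu .
\]
If $s\in\Lambda\setminus\Lambda_K$, then $s\notin z(K)$. So $x_d-\xi_s(x')$ has one sign on $K$, and $Y[\xi_s]$ is bounded in $W^{k+1,\infty}(K)$. By Lemma \ref{lem:struct}(ii), the function $y-\int_{\Lambda_K}Y[\xi_s]\,d\mu$ is then bounded in $W^{k+1,\infty}(K)$, and its interpolation error is $O(h^{k+1})$ in $|\cdot|_K$. The second term is bounded by \eqref{lip}, because $I-I_h$ is bounded in $|\cdot|_K$ and $\mu(\R)\le u_b-u_a$. The same argument applies to $z$, and so
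\[
|\rho_y^n|_K+|\rho_z^n|_K\lesssim h^{k+1}+he .
\]
On unmarked elements of $\Th^i$ this bound follows from Lemma \ref{lem:zero}(i).

Let $\rho$ be $\rho_y^n$ or $\rho_z^n$. Then $[\rho]$ vanishes except on faces of marked elements. If $K$ and $K'$ share such a face, both belong to $\Th^i$, and there $[\rho]=\frac12(\rho|_K-\rho|_{K'})$ on $\partial K$. This bounds the face terms in $E_n$. The contribution of $\Th^b$ is bounded by (A2).
\end{proof}

\subsubsection{Step 7: Conclusion of the proof.}

By Lemmas \ref{lem:stage}, \ref{lem:zero} and \ref{lem:gain}, there is a constant $C_0$ such that $E_0\le C_0h^2$ and
\[
E_n\le C_0(h^{k+1}+hE_{n-1})\qquad\text{whenever }\norm{z-z_h^{n-1}}_*\le h .
\]
Let $h$ be small, and in particular $C_0h\le1/2$. Induction gives
\[
E_n\le2C_0h^{k+1}+(C_0h)^nC_0h^2 .
\]
Indeed, this bound is at most $3C_0h^2$, so by \eqref{st1} the condition $\norm{z-z_h^n}_*\le h$ persists. For $n\ge k-1$ we obtain $E_n\lesssim h^{k+1}$, and Lemma \ref{lem:stage} gives the first two estimates of Theorem \ref{main}.

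Let $\phi=u_h^n-u$. Since $z_h^n\in\partial j(u_h^n)$, we have $j(u_h^n)-j(u)\le z_h^n\phi$. Expanding the tracking term gives
\[
0\le J(u_h^n)-J(u)\le\tfrac12\norm{S\phi}^2+(z_h^n-z,\phi).
\]
By \eqref{H2} and duality, $\norm{S\phi}\lesssim\norm\phi_{L^1(\Omega)}$. So \eqref{st1} and \eqref{st2} bound the right hand side by a multiple of $h^{2k+2}$. Finally, if $j(t)-\gamma t^2/2$ is convex, then $\gamma\norm\phi^2\le(z_h^n-z,\phi)\lesssim h^{2k+2}$. This completes the proof of Theorem \ref{main}. \qed

\section{A lower bound and examples}
\label{sec:examples}

We first show that the corrections cannot be omitted.

\begin{proposition}\label{prop:barrier}
Assume (A1). Suppose that $z$ attains a value $s_0\in\Sigma$ near which $g(s)-\kappa(s-s_0)_+^m$ is affine, where $\kappa\ne0$ and $m\in\{0,1\}$. Consider a quasi-uniform family of meshes whose faces have finitely many normal directions. There is $c>0$ such that, for all sufficiently small $h$ and all piecewise polynomials $\bm q_h,y_h,z_h$ of degree $k$,
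\[
\norm{\bm q-\bm q_h}\ge ch^{m+3/2},\qquad\norm{y-y_h}\ge ch^{m+5/2},\qquad\norm{z-z_h}\ge ch^{m+9/2}.
\]
\end{proposition}

\begin{proof}
In this proof, constants may depend on the solution and on the family of meshes. The set $\{z=s_0\}$ is a compact hypersurface without boundary, so every direction is normal to it at some point. Choose a small piece $\Gamma$ of it that is uniformly transversal to all faces. It meets $O(h^{1-d})$ elements. Each of them contains a part of $\Gamma$ of area $O(h^{d-1})$, of which an area $O(\epsilon h^{d-1})$ lies within distance $\epsilon h$ of the element boundary. Hence, for a fixed small $\epsilon$, at least $ch^{1-d}$ elements contain a ball of radius $r=\epsilon h$ centered on $\Gamma$.

Choose $\psi\in C_c^\infty(\{|x|<1\})$ orthogonal to $\mathcal P^k$ with $\int\psi\,(x_d)_+^m=1$. For one of these balls, take coordinates at its center with the $x_d$-axis along $\nabla z$, and let $\psi_r(x)=\psi(x/r)$. Taylor expansion of $z$ gives
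\[
(u,\psi_r)=\kappa|\nabla z(0)|^mr^{m+d}+O(r^{m+d+1}),
\]
while $(f,\psi_r)$ and $(F,\psi_r)$ are $O(r^{k+1+d})$. On the other hand,
\[
-(\bm q-\bm q_h,\nabla\psi_r)=-(y-y_h,\Delta\psi_r)=(f+u,\psi_r),\qquad(z-z_h,\Delta^2\psi_r)=(F-u,\psi_r).
\]
So the three $L^2$ errors on the ball are at least $cr^{m+l+d/2}$, with $l=1,2,4$ respectively. Squaring and summing over the balls gives the result.
\end{proof}

For the box constrained problem we have $m=1$. The uncorrected method is then limited to the orders $5/2$, $7/2$ and $11/2$ for $\bm q$, $y$ and $z$. For $\gamma=0$ the limits are $3/2$, $5/2$ and $9/2$.

Next we show that (A1) is a generic condition in a setting that includes \eqref{model} with $\gamma>0$, where $\Sigma$ is the set of kinks of $g$.

\begin{proposition}\label{prop:generic}
Let $\Sigma$ be finite with $0\notin\Sigma$. Let $g$ be continuous on $\R$, and of class $C^k$ with bounded derivatives on $\R\setminus\Sigma$. The targets $y_d\in C^\infty(\overline\Omega)$ for which (A1) holds with some $\eta$ and $M$ form an open and dense subset of $C^\infty(\overline\Omega)$ with respect to the maximum norm.
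\end{proposition}

\begin{proof}
Call $y_d\in C(\overline\Omega)$ regular if $\nabla z\ne0$ on $z^{-1}(\Sigma)$. This set is compact in $\Omega$, so for smooth targets regularity is equivalent to (A1). The differences between two solutions satisfy $\norm{\delta y}^2+(\delta z,\delta u)=(\delta y_d,\delta y)$, and hence $\norm{\delta y}\le\norm{\delta y_d}$. All states lie in a bounded subset of $H^2(\Omega)$, which is precompact in $C(\overline\Omega)$. Therefore $y\in C(\overline\Omega)$ and $z\in C(\overline\Omega)\cap C^1_{\rm loc}(\Omega)$ depend continuously on $y_d\in C(\overline\Omega)$. Thus the regular targets form an open subset of $C(\overline\Omega)$.

Let $y_d$ be smooth. Then $z\in C^3(\Omega)$ and $d\le3$, so Sard's theorem applies. Since $0\notin\Sigma$, for almost every small $t$ all points of $\Sigma$ are regular values of $z_t=(1+t)z$. By \eqref{opt}, $z_t$ is the dual state for the target
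\[
(1+t)(y_d-y)+S(f+g(z_t)).
\]
This target is continuous and regular, and it tends uniformly to $y_d$ as $t\to0$. By openness, it can be approximated by smooth regular targets.
\end{proof}

Finally, we give an example in which both assumptions hold for every $k$, uniformly as $\gamma\to0$. Let $\Omega$ be a rectangle or a box with quasi-uniform meshes. Take the cost \eqref{model} with $\beta>0$, and let
\[
\Sigma=[-\beta+\gamma u_a,-\beta]\cup[\beta,\beta+\gamma u_b].
\]
Then $g$ is locally constant outside $\Sigma$. Let $z_*\in C_c^\infty(\Omega)$ attain $\pm1$ as regular values, and set $f=0$ and $y_d=-\beta\Delta z_*$. The dual state is $z=\beta z_*-S^2u$, and $S^2u$ is bounded in $C(\overline\Omega)\cap C^1_{\rm loc}(\Omega)$ independently of $\beta$ and $\gamma$. So for a fixed large $\beta$, the free boundary is not empty, and (A1) holds with one $\eta$ for all $\gamma\in[0,1]$. In $\Omega\setminus\Omega_{3\eta}$ we have $u=0$. Odd reflection across the faces then shows that $y$ and $z$ are smooth on $\overline\Omega\setminus\Omega_\eta$, with bounds independent of $\gamma$. Thus (A2) holds as well, and Theorem \ref{main} applies with the same constants for all $\gamma\in[0,1]$.

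\section{Conclusions}

For distributed control of the Poisson equation, a nondegenerate interior free boundary need not limit the order of an EDG method on unfitted meshes. Under (A1) and (A2), $k-1$ rounds of local corrections restore the rates known for smooth unconstrained problems. The constants are insensitive to kinks, jumps and steep parts of the control law.

Several questions remain. We have not analyzed quadrature or inexact solution of the stages, tracked the dependence on $k$, or tested the method numerically. Free boundaries that contain critical points of $z$ or meet $\partial\Omega$ are not covered, and we expect that they require local mesh grading in addition to the corrections. It would also be natural to extend the recursion \eqref{rec} to convection diffusion equations and to flow problems.

\end{document}
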